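# A Square-Root Sampling Threshold for Kernel Learning of Hamiltonian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 1-step kernel method learns a trajectory and its Hamiltonian jointly. Its known error bounds require observations that become dense in time. We show that the sampling rate may instead tend to zero. Suppose that one bounded trajectory is observed at $n$ random times in $[0,t_f]$. The method recovers the Hamiltonian vector field along the trajectory whenever $n^2/t_f\to\infty$, and it can fail when $n^2\log t_f/t_f\to0$. On a smooth invariant torus with typical frequency, and for sufficiently smooth kernels, it attains the optimal rate for all $t_f^{1/2+\kappa}\le n\le t_f$, including the logarithmic factor. The learned flow then remains accurate over times polynomially longer than the observation window.

## 1. Introduction

A Hamiltonian model fitted to a time series serves two purposes: identifying the vector field and forecasting the motion. Both are difficult when measurements are rare, because velocities can no longer be estimated by interpolation. We ask how few measurements of a single trajectory are needed.

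### 1.1. Kernel methods for Hamiltonian systems

Jalalian, Samir, Hamzi, Tavallali and Owhadi [1], building on kernel equation learning [2], proposed a 1-step method that fits the trajectory and the Hamiltonian together. For a Hamiltonian of Sobolev order $\eta$ on $\mathbb R^{2m}$, their Theorem 3.1 gives

$$\|\nabla H-\nabla H^\star\|_{L^\infty(B)}\lesssim \varrho_N(B)^{\eta-1-m}+\rho_N^{\gamma-\gamma'}+\rho_N^{\sigma-\sigma'}, \tag{1}$$

together with trajectory bounds in powers of $\rho_N$. Here $\rho_N$ and $\varrho_N(B)$ are the fill distances of the observations in time and in a domain $B$. The position and momentum have Sobolev orders $\gamma,\sigma$, and $\gamma',\sigma'>3/2$.

That theorem needs $\rho_N$ small, so it does not cover the scarce-data regime in which the method performs best experimentally. It gives no forecasting bound. Moreover, a trajectory stays in one energy level, so $\varrho_N(B)$ cannot tend to zero unless $H$ is constant on $B$. An analysis suited to sparse data is listed as future work in [1].

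Other kernel guarantees use samples of the vector field [3], use many independent trajectories with a step tending to zero [4], or approximate a fixed-time flow map [5]. Long-time results for learned Hamiltonian dynamics [6, 7] start from accuracy on an open subset of phase space.

### 1.2. Slow and irregular sampling

The rates for nonparametric ODE estimation in [8] require a vanishing time step. Schötz and Siebel [9] prove an aliasing obstruction for equal steps and ask what happens for unequal ones. For linear signal recovery, it is classical that random times remove aliasing [10, 11]. Sharp rates for Sobolev functions sampled at random points are given in [12].

### 1.3. Summary of contributions and paper outline

We analyze the estimator and the random sampling scheme of [1].

- **Theorem 3.1** applies to every bounded trajectory, with the smoothness ranges of [1]. It gives consistency as soon as $n^2/t_f\to\infty$, so $\rho_N$ may diverge almost as fast as $\sqrt{t_f}$.
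- **Theorem 3.2**, the main result, applies to Diophantine invariant tori under higher smoothness. For typical frequencies and $t_f^{1/2+\kappa}\le n\le t_f$, it gives the uniform rate $(\log n/n)^{(\eta-1-m)/m}$. This corresponds to the first term of (1) alone, measured on the torus. It also bounds the reconstruction and forecasting errors.
- **Theorem 3.3** shows that the square-root threshold is sharp up to a factor $\sqrt{\log t_f}$, and that the rate on the torus is optimal.

Section 2 fixes the setting, Section 3 contains the theorems and proofs, and Section 4 discusses limitations. Quoted results are stated in Appendix A.

## 2. Problem Statement & Methodology

### 2.1. Problem statement

Let $y=(q,p)$ solve

$$\dot y=J\nabla H(y),\qquad J=\begin{pmatrix}0&\mathrm{Id}\\-\mathrm{Id}&0\end{pmatrix},$$

in $\mathbb R^{2m}$ on $[0,t_f]$, where $t_f\ge1$. The collocation grid is $T=\{0,h,\dots,(N-1)h\}$ with $h=t_f/N$. The data are the exact states $y(s)$ for $s$ in a set $S\subset T$ of $n$ observation times. Refining the grid requires computation but no further data. Put $\rho_N=\sup_{t\in[0,t_f]}\operatorname{dist}(t,S)$.

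We call $S$ *random* if it is uniform among the $n$-element subsets of $T$. Let $S'$ contain each grid point independently with probability $n/(2N)$. By symmetry, the two sets can be coupled so that $S'\subset S$ whenever $\#S'\le n$. The Chernoff bound then gives

$$\mathbb P(S'\not\subset S)\le e^{-n/6}. \tag{2}$$

### 2.2. The 1-step method

Let $\Gamma,\Sigma,\Psi$ be kernels with reproducing kernel Hilbert spaces $\mathcal H_\Gamma,\mathcal H_\Sigma,\mathcal H_\Psi$. With weights $\lambda_1=\lambda_2=t_f$, the method of [1] is

$$\min_{\hat y,\hat H}\ \|\hat H\|_\Psi^2+\frac{\|\hat q\|_\Gamma^2+\|\hat p\|_\Sigma^2}{t_f}
\quad\text{subject to}\quad \hat y(S)=y(S),\quad \dot{\hat y}(T)=J\nabla\hat H(\hat y(T)). \tag{3}$$

These weights keep the objective of the true solution bounded as $t_f$ grows.

## 3. Theoretical Analysis

**Assumption 3.1 (on $q,p$).** For some $\gamma,\sigma>3/2$, the spaces $\mathcal H_\Gamma,\mathcal H_\Sigma$ embed in $H^\gamma([0,t_f])$ and $H^\sigma([0,t_f])$, with constants independent of $t_f$. The functions $q,p$ have extensions from $[0,t_f]$ with $\|q\|_\Gamma^2+\|p\|_\Sigma^2\le R^2t_f$.

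**Assumption 3.2 (on $H$).** The space $\mathcal H_\Psi$ embeds in $H^\eta(\Omega)$ for some $\eta>m+1$, and $\|H\|_\Psi\le R$. The trajectory stays in a fixed compact set $\mathcal M$ in the interior of $\Omega$.

Both assumptions hold for Matérn kernels of these orders, any $H\in C_c^\infty$ and any of its trajectories.

A pair $(\hat y,\hat H)$ is *admissible* if it satisfies the constraints in (3) and its objective is at most $2R^2$. The true pair is admissible, and hence so is every minimizer. Our upper bounds hold simultaneously for all admissible pairs, so they do not require global optimization.

Set

$$\beta=\eta-1-m,\qquad \delta=h^l\,t_f^{\max(l,1)/2},$$

where $0<l<\min(\gamma-\tfrac32,\sigma-\tfrac32,\beta)$ is fixed. Constants $c,C>0$ may depend on the fixed objects in the assumptions and on $l,\kappa$. They never depend on $t_f$, $h$, $S$, the scales $\varepsilon,r$ below, or the admissible pair.

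Fix a neighborhood $U$ of $\mathcal M$ with compact closure in the interior of $\Omega$.

**Lemma 3.1.** *If $\delta\le c$, every admissible pair satisfies $|\dot{\hat y}(t)-J\nabla\hat H(\hat y(t))|\le C\delta$ at each $t\in[0,t_f]$ with $\hat y(t)\in U$.*

*Proof.* Sobolev embedding on unit intervals gives $\|\hat y\|_{C^{l+1}}\le C\sqrt{t_f}$. Also $\nabla\hat H$ is bounded in $C^l$ near $\overline U$. Choose an interval of length $O(h)$ containing $t$ and $\lceil l\rceil$ grid points. Since $h\sqrt{t_f}\le\delta^{1/l}$, the curve $\hat y$ stays near $\overline U$ on this interval. There the residual has $C^l$ norm at most $Ct_f^{\max(l,1)/2}$ and vanishes at the grid points. Taylor expansion and Lagrange interpolation give the claim. ∎

### 3.1. Arbitrary trajectories

Let $\mathsf N(\varepsilon)\le C\varepsilon^{-2m}$ be the least number of sets of diameter at most $\varepsilon$ that cover $\mathcal M$.

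**Theorem 3.1 (*A priori* bounds under sparse sampling).** *Let Assumptions 3.1 and 3.2 hold, and let $\varepsilon,\delta\le c$. There is a set $T_\varepsilon\subset T$, independent of the admissible pair, with the following properties.*

*(a) Every admissible pair satisfies*
$$|(\nabla\hat H-\nabla H)(y(t))|\le C(\varepsilon^\beta+\delta)\qquad\text{for all }t\in T_\varepsilon.$$

*(b) If $\rho_N\le c\varepsilon$, then $S\subset T_\varepsilon$.*

*(c) If $S$ is random and $h\le c\varepsilon$, then*
$$\mathbb E\,\frac{\#(T\setminus T_\varepsilon)}N\le C\,\mathsf N(\varepsilon)\left(\frac{\varepsilon}{t_f}+\frac{t_f}{\varepsilon n^2}\right).$$

**Remark 3.1.** Let $t_f\to\infty$, $n^2/t_f\to\infty$ and $\delta\to0$. Taking $\varepsilon\to0$ slowly in (a) and (c) gives
$$\frac1N\sum_{t\in T}|(\nabla\hat H-\nabla H)(y(t))|\longrightarrow0$$
in probability. No ergodicity or space-filling hypothesis is needed.

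For dense observations, take $\varepsilon=C\rho_N$. For $B$ as in (1) with $\varrho_N(B)$ small, parts (a), (b) and (A1) give
$$\|\nabla\hat H-\nabla H\|_{L^\infty(B)}\le C_B\big(\varrho_N(B)^\beta+\rho_N^\beta+\delta\big).$$
Since $h\le2\rho_N$, this recovers the rate (1) for fixed $t_f$ whenever $\min(\gamma,\sigma)\le\beta+3/2$. The extra hypotheses $q\in\mathcal H_\Gamma^2$, $p\in\mathcal H_\Sigma^2$ of [1] are not used.

*Proof.* Put $\beta'=\min(\beta,1)/2$, $c_0=\beta'/\lceil\eta\rceil$ and $d=\lceil\beta/c_0\rceil$. Let $\mathcal P$ be the space of polynomials of degree at most $d$ in $(x,\tau)\in\mathbb R^{2m}\times\mathbb R$, and let $d_1=\dim\mathcal P$.

Define $T_\varepsilon$ as the set of $t\in T$ such that every $P\in\mathcal P$ satisfies

$$|P(y(t),0)|\le C_0\max\big\{|P(y(s),s'-s)|:\ s,s'\in S,\ 0<|s'-s|\le\varepsilon,\ |y(s)-y(t)|\le\varepsilon\big\}. \tag{4}$$

An empty maximum is zero. The constant $C_0=C_0(m,d)$ is chosen large enough for the interpolation estimates in (b) and (c).

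**(a) Polynomial approximation of difference quotients.** Fix $t\in T_\varepsilon$, and write $x_0=y(t)$, $F=J\nabla H$ and $G=J\nabla\hat H$. Take $s,s'$ as in (4). By Lemma 3.1, both $y$ and $\hat y$ stay in a ball $B(x_0,C\varepsilon)$ between these times. By (A2), there are polynomial fields $F_0,G_0$ of degree at most $\lceil\eta\rceil$ that approximate $F,G$ on this ball to within $C\varepsilon^\beta$.

Since $G$ is $\beta'$-Hölder, $|G_0-G(x_0)|\le C\varepsilon^{\beta'}$ on the ball. The coefficients of $G_0(x_0+\cdot)$ of degree $j\ge1$ are therefore $O(\varepsilon^{\beta'-j})$. With $\lambda=\varepsilon^{1-c_0}$, the polynomial $G_0(x_0+\lambda\,\cdot)$ thus has bounded coefficients.

Let $\phi^\tau$ be the flow of $G_0$, and set
$$V_G(x,\tau)=\frac{\phi^\tau(x)-x}{\tau}=\int_0^1G_0(\phi^{v\tau}(x))\,dv .$$
As a function of $((x-x_0)/\lambda,\tau/\lambda)$, it has uniformly bounded derivatives of each order on a fixed neighborhood of the origin. For $|x-x_0|,|\tau|\le\varepsilon$, these variables are $O(\varepsilon^{c_0})$. Its Taylor polynomial of degree $d$ at $(x_0,0)$ therefore has error $O(\varepsilon^\beta)$. Define $V_F$ in the same way.

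The Lipschitz constant of $G_0$ on $B(x_0,\lambda)$ is at most $C/\lambda\le C/\varepsilon$. Lemma 3.1 and Gronwall's inequality give
$$\left|\frac{\hat y(s')-\hat y(s)}{s'-s}-V_G(y(s),s'-s)\right|\le C(\varepsilon^\beta+\delta).$$
The same bound holds for $y$ and $V_F$. The two difference quotients are equal, because $\hat y=y$ on $S$.

Hence the Taylor polynomial $P$ of $V_G-V_F$ is $O(\varepsilon^\beta+\delta)$ at all the points on the right of (4). Moreover, $P(x_0,0)=(G-F)(x_0)+O(\varepsilon^\beta)$. Applying (4) to each component proves (a).

**(b) Dense observations.** For $s\in S$, there are $d+1$ other observation times within distance $\varepsilon$ of $s$ that are $c_d\varepsilon$-separated. Lagrange interpolation of $P(y(s),\cdot)$ gives (4) with $t=s$.

**(c) A leave-one-out count.** We use the counting principle behind sample compression [13]. The set $T_\varepsilon$ increases with $S$, and $e^{-n/6}\le C/n^2$. By (2), we may therefore replace $S$ by $S'$.

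Partition $\mathcal M$ into $\mathsf N(\varepsilon)$ cells of diameter at most $\varepsilon$. Partition $T$ into windows of between $L$ and $2L$ consecutive points, where $L=\lfloor\varepsilon/(2h)\rfloor$. A *pair* is an ordered pair $(t,t')$ of distinct points of one window. It is *dominated* by a family of pairs if
$$|P(y(t),t'-t)|\le d_1\max|P(y(s),s'-s)|\qquad\text{for all }P\in\mathcal P,$$
where the maximum is over the members $(s,s')$ with $y(s)$ in the cell of $y(t)$.

In any finite family, at most $d_1\mathsf N(\varepsilon)$ members are not dominated by the others. To see this, consider the evaluation functionals of the members in one cell, and choose among them a basis of maximal volume for their span. By Cramer's rule, every remaining functional is a combination of this basis with coefficients in $[-1,1]$.

Call a window *active* if it contains at least two points of $S'$. This has probability at least $\vartheta=c\min\{1,(\varepsilon n/t_f)^2\}$. In each active window, select a pair of points of $S'$ uniformly at random. Different windows are independent. Given that a window is active, its selected pair is uniform among all its pairs.

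Let $f_W$ be the fraction of pairs in the window $W$ that are not dominated by the selections from the other windows. The preceding count gives
$$\vartheta\sum_W\mathbb Ef_W\le d_1\mathsf N(\varepsilon).$$

Suppose that $(t,t')$ is dominated for at least half of the $t'\in W\setminus\{t\}$. These $t'$ include $d+1$ points that are $c_d\varepsilon$-separated, so Lagrange interpolation gives $t\in T_\varepsilon$. Consequently $\#(W\setminus T_\varepsilon)\le4Lf_W$, and
$$\mathbb E\,\frac{\#(T\setminus T_\varepsilon)}N\le\frac{C\varepsilon\,\mathsf N(\varepsilon)}{t_f\,\vartheta}.$$
This is (c). ∎

### 3.2. Quasi-periodic trajectories

When $n\ll t_f$, the last proof uses only the roughly $n^2/t_f$ observations that have a close neighbor in time. On an invariant torus, the Hamiltonian structure lets us use all $n$.

Write $\mathbb T^m=\mathbb R^m/2\pi\mathbb Z^m$ and $\partial_\omega=\omega\cdot\nabla$.

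**Assumption 3.3 (invariant torus).** We have $\mathcal M=K(\mathbb T^m)$ and $y(t)=K(\omega t)$, where $K$ is a $C^\infty$ embedding with $J\nabla H\circ K=\partial_\omega K$. For some $\nu\ge m-1$ and $c_\omega>0$,
$$|j\cdot\omega|\ge c_\omega|j|^{-\nu}\qquad\text{for all }j\in\mathbb Z^m\setminus\{0\}.$$

The method is not given $K$ or $\omega$. No twist or near-integrability condition is assumed.

**Theorem 3.2 (Optimal recovery and forecasting).** *Let Assumptions 3.1–3.3 hold. Fix $\kappa\in(0,\frac12]$, suppose that $\beta\ge2(\nu+2)^3/\kappa$, and put*
$$k=\nu+\frac{(\nu+1)^2}{\kappa},\qquad r=\Big(\frac{\log t_f}{n}\Big)^{1/m}+t_f^{-1/(\nu+\kappa)}.$$
*Let $t_f\ge C$, let $S$ be random with $n\ge t_f^{1/2+\kappa}$, and let $\delta\le r^{2\eta}$. With probability at least $1-Ct_f^{-\kappa}$, every admissible pair satisfies:*

*(a)* $\|\hat y-y\|_{L^\infty([0,t_f])}\le Cr^{\eta-m}$;

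*(b)* $\|\nabla\hat H-\nabla H\|_{L^\infty(\mathcal M)}\le Cr^{\eta-1-m}$;

*(c) for each $s\in S$, the solution of $\dot z=J\nabla\hat H(z)$ with $z(s)=y(s)$ obeys*
$$|z(t)-y(t)|\le C\Big[r^{\eta-m}\Big(1+\frac{|t-s|}{t_f}\Big)+\big(r^{\beta-k}|t-s|\big)^2\Big]\qquad\text{for }|t-s|\le c\,r^{-(\beta-k)}.$$

**Remark 3.2.** Almost every $\omega$ admits $\nu=m-\frac12$. Then $r\asymp(\log n/n)^{1/m}$ throughout the range $t_f^{1/2+\kappa}\le n\le t_f$. In all cases the horizon in (c) is at least $c\,t_f^{3\beta/(8\nu+8)}\ge c\,t_f^6$.

Three of the four benchmark trajectories in [1] satisfy Assumption 3.3. The mass-spring and pendulum orbits have $m=1$ and $\nu=0$. The two-mass-three-spring orbit has $\omega=(1,\sqrt3)$ and $\nu=1$.

For the proof, put $\alpha=\beta+m/2$. Since $k+1\le(\nu+2)^2/\kappa$, the hypotheses imply

$$\beta\ge4(k+1),\qquad \alpha-\nu\ge k(\nu+1),\qquad k-2\nu>1+\tfrac m2,\qquad h\le r^2,\qquad r\le2t_f^{-1/(2\nu+2)}. \tag{5}$$

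For a function on $\mathbb T^m$ with Fourier coefficients $v_j$, write $\|v\|_k^2=\sum_j\max(1,|j|)^{2k}|v_j|^2$, and likewise for other indices.

The first ingredient is a sampling inequality that gains one power of $r$ from a derivative in the direction of motion only. Its probabilistic step follows the matrix concentration approach to least squares [14, 15]. Its small-divisor estimate is Rüssmann's [16].

**Lemma 3.2.** *In the setting of Theorem 3.2, consider*
$$f(t)=\mu(t-t_0)+w(\omega t),\qquad E=t_f|\mu|+\|w\|_0,$$
*where $\mu\in\mathbb R$, $t_0\in[0,t_f]$, and $w$ is continuous with $\|\partial_\omega w\|_k<\infty$. For $\bar r\in[r,1]$, put $D=\bar r^{k+1}\|\partial_\omega w\|_k$. Then:*

*(i)* $\|f\|_{L^\infty([0,t_f])}+\|w\|_\infty\le C\bar r^{-m/2}(E+D)$;

*(ii)* $E^2\le C\big(N^{-1}\sum_{t\in T}f(t)^2+D^2\big)$;

*(iii) with probability at least $1-C/t_f$, the bound $E\le C(\max_S|f|+D)$ holds for all such $f$ and $\bar r$.*

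*Proof.* Changing $t_0$ adds a constant of size at most $t_f|\mu|$ to $w$. We may therefore take $t_0$ to be the mean of $T$.

For $|j|\le M$, the numbers $j\cdot\omega$ are $cM^{-\nu}$-separated. Hence

$$\sum_{0<|j|\le M}|j\cdot\omega|^{-2}\le CM^{2\nu}. \tag{6}$$

Let $\Lambda=\bar r^{-1-\kappa/(\nu+1)}$, so that $\Lambda^{\nu-k}=\bar r^{k+1}$. Summing (6) over dyadic shells and using Cauchy–Schwarz gives $\sum_{|j|>\Lambda}|w_j|\le CD$. It thus suffices to treat trigonometric polynomials with frequencies $|j|\le\Lambda$. The definition of $r$ and (5) give $\Lambda^\nu=o(t_f)$ and $h\Lambda=o(1)$, uniformly in $\bar r$.

(i) By Cauchy–Schwarz, it is enough to show that
$$\sum_{|j|\le\Lambda}\big(1+\bar r^{2k+2}|j\cdot\omega|^2|j|^{2k}\big)^{-1}\le C\bar r^{-m}.$$
The indices $|j|\le1/\bar r$ contribute $O(\bar r^{-m})$. In a shell $M\le|j|<2M$, each unit interval contains $j\cdot\omega$ for at most $CM^{m-1}$ indices. The shell therefore contributes at most $CM^{m-1}(1+\bar r^{-k-1}M^{-k})$.

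The sum over dyadic $M$ between $1/\bar r$ and $\Lambda$ is at most $C\Lambda^{m-1}(1+\log\Lambda)+C\bar r^{-m}$. This suffices because $\Lambda^{m-1}\le\bar r^{-(m-1+\kappa)}$.

(ii) The numbers $hj\cdot\omega$ are $ch\Lambda^{-\nu}$-separated modulo $2\pi$. By (A3),
$$N^{-1}\sum_{t\in T}w(\omega t)^2=(1+o(1))\|w\|_0^2.$$
Also $N^{-1}\sum_T(t-t_0)^2\ge t_f^2/16$.

The average $N^{-1}\sum_T(t-t_0)e^{\mathrm ij\cdot\omega t}$ vanishes for $j=0$. For $j\ne0$ it is $O(|j\cdot\omega|^{-1})$, by summation by parts. By (6), the cross term is at most $C|\mu|\Lambda^\nu\|w\|_0=o(E^2)$. This proves (ii).

(iii) It suffices to treat $\bar r=Ar$ for one large constant $A$. By (ii), the expression $\|f\|^2=N^{-1}\sum_Tf(t)^2+D^2$ is a Euclidean norm on the truncated pairs $(\mu,w)$. Their space has dimension at most $Ct_f^{2m/\kappa}$.

The quadratic forms $\mathbf 1_{\{t\in S'\}}(f(t)^2+D^2)$, for $t\in T$, are independent. Their expectations sum to $\frac n2\|f\|^2$. By (i) and (ii), each is at most $C\bar r^{-m}\|f\|^2$, with $C$ independent of $A$.

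By (A4), their sum is at least $\frac n4\|f\|^2$ outside an event of probability $Ct_f^{2m/\kappa}e^{-cn\bar r^m}$. Since $n\bar r^m\ge A^m\log t_f$, this probability is at most $C/t_f$ for large $A$. If also $S'\subset S$, we obtain $\|f\|^2\le4(\max_Sf^2+D^2)$. Now use (ii) and (2). ∎

*Proof of Theorem 3.2.*

**Coordinates near the torus.** We first recall an observation of Herman. The pullback of the symplectic form by $K$ is invariant under a dense linear flow, so it has constant coefficients. It is also exact, so it vanishes. Thus $\mathcal M$ is Lagrangian.

By (A5), there are smooth canonical coordinates $x=X(\theta,I)$ on a neighborhood of $\mathcal M$ inside $U$, with $X(\theta,0)=K(\theta)$. Define $a(\theta)$, $\omega+b(\theta)$ and $Q(\theta)$ to be the value, $I$-gradient and $I$-Hessian of $\hat H\circ X$ at $I=0$. Since $\hat H$ is bounded in $C^3(U)$, its equations of motion are

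$$\dot\theta=\omega+b(\theta)+Q(\theta)I+O(|I|^2),\qquad \dot I=-\nabla a(\theta)-(\partial_\theta b)^\top I+O(|I|^2). \tag{7}$$

Put $g=(\nabla a,b)$. The gradient of $H\circ X$ at $I=0$ is $(0,\omega)$, so $|g(\theta)|\asymp|(\nabla\hat H-\nabla H)(K(\theta))|$. The trace theorem gives
$$\|g\|_\alpha+\|Q\|_{\alpha-1}\le C.$$

The Hamiltonian structure enters through the second equation of (7). Its forcing has mean zero, and its linear part is controlled by the error on the torus itself.

**A preliminary bound.** Let $\varepsilon=t_f^{-\kappa/(2\nu+3)}$, so that $r=o(\varepsilon)$. Apply Lemma 3.2(ii) with $\mu=0$, $\bar r=r$ and a bump function $w$ of radius $\varepsilon$. Here $D\le C(r/\varepsilon)^{k+1}\|w\|_0$. It follows that every ball of radius $\varepsilon$ in $\mathbb T^m$ contains $\omega t$ for at least $c\varepsilon^mN$ grid times $t$.

We have $\mathsf N(\varepsilon)\le C\varepsilon^{-m}$. By Theorem 3.1(c) and Markov's inequality, $\#(T\setminus T_\varepsilon)<c\varepsilon^mN$ outside an event of probability
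$$C\varepsilon^{-2m-1}t_f^{-2\kappa}\le Ct_f^{-\kappa}.$$
From now on, exclude this event and the exceptional event of Lemma 3.2(iii).

The set $\omega T_\varepsilon$ is then $\varepsilon$-dense in $\mathbb T^m$. Theorem 3.1(a) and (A1) give $\|g\|_\infty\le C\varepsilon^\beta$. By interpolation and $k\le\alpha/4$,

$$\Delta:=\|g\|_k+r^\eta\le C\varepsilon^{3\beta/4}\le Ct_f^{-4}. \tag{8}$$

The last step uses $3(\nu+2)^3\ge8(2\nu+3)$. Note also that $\delta\le\Delta^2$.

**Following the learned motion across long gaps.** We perform one averaging step, as in KAM theory. Fix any $s_1\in S$, and define $u,\mu,w$ by

$$\partial_\omega u=-\nabla a,\qquad \partial_\omega w=b+Qu-\mu,\qquad u(\omega s_1)=w(\omega s_1)=0,$$

where $\mu$ is the mean of $b+Qu$. Each inversion of $\partial_\omega$ loses at most $\nu$ derivatives. Since $k-2\nu>1+m/2$,
$$\|g\|_{C^1}+\|u\|_{C^1}+\|w\|_{C^1}+|\mu|\le C\Delta,\qquad \|u\|_{\alpha-\nu}\le C.$$

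Let $(\theta,I)$ represent either $\hat y$ on $[0,t_f]$, or the exact solution $z$ through $y(s_1)$ at time $s_1$. Lift $\theta$ to $\mathbb R^m$ with $\theta(s_1)=\omega s_1$. By Lemma 3.1, both curves satisfy (7) up to $O(\Delta^2)$.

As long as $|I-u(\theta)|\le\Delta$, differentiation gives
$$\frac d{dt}\big(I-u(\theta)\big)=O(\Delta^2),\qquad \frac d{dt}\big(\theta-w(\theta)\big)=\omega+\mu+Q(\theta)\big(I-u(\theta)\big)+O(\Delta^2).$$
Let $1\le\tau\le c/\Delta$. By the first equation and continuity, the condition $|I-u(\theta)|\le\Delta$ persists for $|t-s_1|\le\tau$. On this interval $|\theta(t)-\omega t|\le C\Delta\tau<1$.

Integrate both equations. Replacing $\theta(t)$ by $\omega t$ in $u$ and $w$ costs $O(\Delta^2\tau)$, so

$$|I(t)-u(\omega t)|+|\theta(t)-\omega t-\mu(t-s_1)-w(\omega t)|\le C\Delta^2\tau^2. \tag{9}$$

By (8), we may apply this to $\hat y$ with $\tau=t_f$. At $s\in S$, we have $I(s)=0$ and $\theta(s)-\omega s\in2\pi\mathbb Z^m$. The latter vector has length less than one, so it is zero. Set
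$$\bar r=\max\{r,(\Delta t_f)^{2/(\alpha+1)}\}\le1.$$
Then

$$|u(\omega s)|+|\mu(s-s_1)+w(\omega s)|\le C\bar r^{\alpha+1}\qquad\text{for every }s\in S. \tag{10}$$

**Using all the observations.** We need the following implication. Suppose that $f,\mu,w,E$ are as in Lemma 3.2, that $\partial_\omega w=v+v'-\mu$, and that
$$\max_S|f|\le C\bar r^{\alpha+1},\qquad \|v\|_\alpha\le C,\qquad \|v'\|_0+\bar r^k\|v'\|_k\le C\bar r^\alpha.$$
Then

$$E\le C\bar r^{\alpha+1},\qquad \|w\|_\infty\le C\bar r^{\beta+1},\qquad \|v\|_0\le C\bar r^\alpha. \tag{11}$$

To prove this, split the nonzero Fourier modes at $M=c_1/\bar r$:
$$\|\partial_\omega w\|_k\le CM^{k+1}\|w\|_0+M^{k-\alpha}\|v\|_\alpha+\|v'\|_k.$$
Insert this in Lemma 3.2(iii). For a small constant $c_1$, the first term is absorbed into $E$. We obtain $E\le C\bar r^{\alpha+1}$, and then $\|\partial_\omega w\|_k\le C\bar r^{\alpha-k}$. Lemma 3.2(i) gives the bound on $\|w\|_\infty$. Finally,
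$$\|\partial_\omega w\|_0\le C\bar r^{-1}\|w\|_0+\bar r^k\|\partial_\omega w\|_k\le C\bar r^\alpha,$$
which gives the bound on $v$.

Apply (11) componentwise to $f(t)=u(\omega t)$, with $v=-\nabla a$ and $v'=0$. This gives
$$\|u\|_0\le C\bar r^{\alpha+1},\qquad\|u\|_\infty\le C\bar r^{\beta+1},\qquad\|\nabla a\|_0\le C\bar r^\alpha.$$
Interpolation with $\|u\|_{\alpha-\nu}\le C$ yields $\|u\|_k\le C\bar r^{\alpha-k}$, because (5) implies
$$(\alpha+1)\Big(1-\frac k{\alpha-\nu}\Big)=\alpha+1-k-\frac{k(\nu+1)}{\alpha-\nu}\ge\alpha-k.$$
Since $H^k(\mathbb T^m)$ is an algebra, $v'=Qu$ meets the hypothesis of (11). Apply (11) again, to the second function in (10), with $v=b$. Altogether,

$$\|g\|_0\le C\bar r^\alpha,\qquad \|u\|_\infty+\|w\|_\infty\le C\bar r^{\beta+1},\qquad t_f|\mu|\le C\bar r^{\alpha+1}. \tag{12}$$

**Closing the estimate.** Interpolation in (12) gives $\Delta\le C\bar r^{\alpha-k}$. Suppose that $\bar r>r$. Since $\alpha\ge4k+3$ and $\Delta t_f\le1$,
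$$\Delta\le C(\Delta t_f)^{2(\alpha-k)/(\alpha+1)}\le C(\Delta t_f)^{3/2}.$$
This forces $\Delta\ge ct_f^{-3}$, which contradicts (8) for large $t_f$. Hence $\bar r=r$, and in particular $(\Delta t_f)^2\le r^{\alpha+1}$.

Part (a) follows from (9) with $\tau=t_f$ and from (12). Part (b) follows from
$$\|g\|_\infty\le C\|g\|_0^{1-m/(2\alpha)}\|g\|_\alpha^{m/(2\alpha)}\le Cr^\beta.$$
For (c), apply (9) to $z$ with $\tau=\max(1,|t-s_1|)$, and use (12) and $\Delta\le Cr^{\beta-k}$. ∎

### 3.3. Lower bounds

**Theorem 3.3 (Sharpness).**

*(a) Let $m\ge2$. Let $\mathcal H_\Psi,\mathcal H_\Gamma,\mathcal H_\Sigma$ be $H^\eta(\mathbb R^{2m}),H^\gamma(\mathbb R),H^\sigma(\mathbb R)$ with equivalent norms. There are $H\in C_c^\infty$ and a bounded trajectory with the following property. If $t_f\to\infty$, $h\le1/t_f$, and $S$ is random with $n^2\log t_f/t_f\to0$, then with probability tending to one every minimizer of (3) satisfies*
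$$|(\nabla H^\star-\nabla H)(y(t))|\ge1\qquad\text{for all }t.$$

*(b) In the setting of Theorem 3.2, suppose that $\operatorname{dist}(\theta_0,\omega S)\ge\varrho$, where $\varrho\le c$. There are a Hamiltonian $\tilde H$ with $\|\tilde H-H\|_{H^\eta}\le1$ and a trajectory $\tilde y(t)=\tilde K(\omega t)$ of $\tilde H$ on $\mathcal M$ such that $\tilde y(S)=y(S)$ and*
$$|(\nabla\tilde H-\nabla H)(K(\theta_0))|\ge c\varrho^{\eta-1-m},\qquad|\tilde K(\theta_0)-K(\theta_0)|\ge c\varrho^{\eta-m}.$$
*If $n\le N/4$, then with probability tending to one such a point $\theta_0$ exists for $\varrho=c(\log n/n)^{1/m}$.*

**Remark 3.3.** The two systems in (b) produce identical data, so any method errs by half their separation on one of them. Given only a Sobolev bound on the Hamiltonian, the data therefore determine its gradient on $\mathcal M$ no more accurately than Theorem 3.2(b) does, throughout the range in Remark 3.2. Hiding a perturbation by conjugating the flow is also the device used in [9] for equal time steps.

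*Proof.* **(a) A chaotic example.** By (A5), a neighborhood of the zero section in the cotangent bundle of some closed hyperbolic surface embeds symplectically in $\mathbb R^4$. Let $\mathcal M$ be a small cosphere bundle in it, viewed in $\mathbb R^4\times\{0\}\subset\mathbb R^{2m}$.

Choose $H_0\in C_c^\infty$ that, near $\mathcal M$, equals the norm of the covector and is independent of the remaining variables. Its flow $\phi^t$ on $\mathcal M$ is the geodesic flow, which is contact Anosov. Take $H=AH_0$ and any of its trajectories in $\mathcal M$. The constant $A$ is chosen below.

Fix an integer $L\ge\max(\eta,\gamma,\sigma)$ and put $\varepsilon=t_f^{-L-3}$. Applying (A6) to bump functions shows that any two $\varepsilon$-balls in $\mathcal M$ are joined by an orbit of $\phi$ of any prescribed duration at least $C_1\log t_f$.

With probability tending to one, the observation times are $C_1\log t_f$-separated and the observed states are more than $1/t_f$ apart. The first property fails with probability $O(n^2\log t_f/t_f)$.

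For the second, note that $|\dot y|$ is bounded below and $|\ddot y|$ is bounded above. In each time interval of a small fixed length, the visits to a given ball of radius $1/t_f$ therefore lie in an interval of length $O(1/t_f)$. Since $h\le1/t_f$, the ball contains a fraction $O(1/t_f)$ of the grid states. The failure probability is thus $O(n^2/t_f)$.

**A slow competitor.** On this event, join the $\varepsilon$-balls around consecutive observed states by orbits of $\phi$ whose durations are the observed gaps. By (A7), there is $x\in\mathcal M$ with
$$v_s:=y(s)-\phi^s(x)=O(\varepsilon t_f)\qquad\text{for all }s\in S.$$

Let $\chi$ be a smooth cutoff equal to one on $B(0,\frac14)$ and supported in $B(0,\frac12)$. Let $\psi$ be the time-one map of the Hamiltonian
$$\xi\longmapsto\sum_{s\in S}\chi\big(t_f(\xi-y(s))\big)\,(J^{-1}v_s)\cdot(\xi-y(s)).$$
The summands have disjoint supports, so this function has $C^{L+2}$ norm $O(1/t_f)$. Hence $\psi^{\pm1}$ tend to the identity in $C^L$. Near $y(s)$ the vector field equals $v_s$, so $\psi(\phi^s(x))=y(s)$.

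Since $\psi$ is symplectic, $\hat y(t)=\psi(\phi^t(x))$ solves Hamilton's equations for $\hat H=H_0\circ\psi^{-1}$. After a smooth cutoff outside $[0,t_f]$, this pair is feasible in (3). For large $t_f$, its objective is bounded independently of $A$.

Every minimizer therefore has $\|\nabla H^\star\|_\infty\le C_2$, with $C_2$ independent of $A$. Choose $A$ so that $A\min_{\mathcal M}|\nabla H_0|\ge C_2+1$.

**(b) An invisible time change.** Choose a smooth function $\chi_1$, supported in the open unit ball, with $\chi_1(0)\ne0$ and $\partial_\omega\chi_1(0)\ne0$. For a small constant $c_1$, set
$$\chi(\theta)=c_1\varrho^{\beta+1}\chi_1\Big(\frac{\theta-\theta_0}\varrho\Big),\qquad\zeta(\theta)=\theta+\chi(\theta)\omega,\qquad\psi=\frac1{1+\partial_\omega\chi}-1.$$
Then $\zeta$ is a diffeomorphism that is $C^1$-close to the identity and equals it outside $B(\theta_0,\varrho)$. With a cutoff $\chi_2$ equal to one near the origin, define
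$$\tilde H\circ X=H\circ X+\psi(\theta)\,(\omega\cdot I)\,\chi_2(I/\varrho).$$
The added term has support of volume $O(\varrho^{2m})$, and its derivatives of order $j$ are $O(c_1\varrho^{\beta+1-j})$. Its $H^\eta$ norm is therefore $O(c_1)$.

On $I=0$, the new equations are $\dot I=0$ and $\dot\theta=(1+\psi)\omega$. They give $\frac d{dt}\zeta(\theta)=\omega$. Thus $\tilde K=K\circ\zeta^{-1}$ yields a trajectory of $\tilde H$ that agrees with $y$ on $S$. The two lower bounds follow from $|\psi(\theta_0)|\ge c\varrho^\beta$ and $|\chi(\theta_0)|\ge c\varrho^{\beta+1}$.

**Existence of an empty ball.** Take $M=\lceil16n/\log n\rceil$ disjoint balls of radius $cM^{-1/m}$ in $\mathbb T^m$. At least half of them contain $\omega t$ for at most $2N/M$ grid times.

Couple $S$ with a Bernoulli subset of $T$ of parameter $2n/N$ that contains it with probability tending to one. This subset misses each of those balls independently, with probability at least $e^{-8n/M}\ge n^{-1/2}$. Since $Mn^{-1/2}\to\infty$, some ball is missed with probability tending to one. ∎

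## 4. Concluding remarks

For the 1-step method and a general bounded trajectory, the number of random observations needed on a window of length $t_f$ is $\sqrt{t_f}$, up to a factor $\sqrt{\log t_f}$. On smooth tori with typical frequency, any polynomial margin above this threshold gives the optimal rate up to $n=t_f$, together with forecasts far beyond the window.

The results concern exact observations and a sufficiently fine collocation grid. Theorem 3.2 needs much more smoothness than Theorem 3.1, and we have not optimized that requirement. The necessity of the threshold is proved for a chaotic trajectory. Whether fewer observations suffice on an invariant torus remains open.

## Appendix A. Background Results for the Theory

Besides standard Sobolev embedding, trace, product and interpolation inequalities, we use the following results.

**(A1) Sampling inequality** ([17]; see also [1, Appendix A]). Let $B$ be a bounded Lipschitz domain in $\mathbb R^d$, or $\mathbb T^d$, and let $s>d/2$. If $Z\subset B$ has sufficiently small fill distance $\varepsilon$, then
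$$\|f\|_{L^\infty(B)}\le C\varepsilon^{s-d/2}\|f\|_{H^s(B)}+C\max_Z|f|.$$

**(A2) Polynomial approximation** ([18], with Sobolev embedding and scaling). Let $B\subset\mathbb R^d$ be a ball of radius $\varepsilon$, and let $s>d/2$. For $f\in H^s(B)$, there is a polynomial $P$ of degree less than $\lceil s\rceil$ with $\|f-P\|_{L^\infty(B)}\le C\varepsilon^{s-d/2}|f|_{H^s(B)}$.

**(A3) Separated frequencies** [19]. If the real numbers $x_j$ are $\vartheta$-separated modulo $2\pi$, then
$$\sum_{i=0}^{N-1}\Big|\sum_jc_je^{\mathrm i\,ix_j}\Big|^2=\big(N+O(\vartheta^{-1})\big)\sum_j|c_j|^2,$$
with an absolute implied constant.

**(A4) Matrix Chernoff bound** [20]. Let $Y_i$ be independent symmetric $d\times d$ matrices with $0\preceq Y_i\preceq L\,\mathrm{Id}$ and $\sum_i\mathbb EY_i=\mu\,\mathrm{Id}$. Then
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_iY_i\Big)\le\frac\mu2\Big)\le d\,e^{-\mu/(8L)}.$$

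**(A5) Lagrangian embeddings.** A smooth Lagrangian embedding of a closed manifold extends to a symplectic embedding of a neighborhood of the zero section of its cotangent bundle [21]. Some closed connected non-orientable surfaces of negative Euler characteristic have Lagrangian embeddings in $\mathbb R^4$ [22].

**(A6) Exponential mixing** [23]. A smooth contact Anosov flow on a closed connected manifold satisfies, for its normalized contact volume and $t\ge0$,
$$\Big|\int f\,(g\circ\phi^t)-\int f\int g\Big|\le Ce^{-ct}\|f\|_{C^1}\|g\|_{C^1}.$$

**(A7) Lipschitz shadowing** [24]. Let $\phi^t$ be an Anosov flow on a closed manifold. Let $\xi$ be a concatenation of orbit segments of duration at least one, with jumps of size at most $\varepsilon\le c$. Then there are a point $x$ and a reparametrization $\vartheta$ such that, for all $t$,
$$|\vartheta(t)-t|\le C\varepsilon|t|,\qquad\operatorname{dist}\big(\phi^{\vartheta(t)}(x),\xi(t)\big)\le C\varepsilon.$$
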